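# Explosive Least Squares Roots in Moderate Dimensional VECM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the roots of the unrestricted least squares fit to a vector error correction model whose number $n$ of common trends is large but does not grow with the sample size $T$. Although least squares is biased towards stationarity, the fitted model is explosive with probability tending to one. If $\hat\rho$ is its spectral radius, then $\hat\rho^{\,T}\log n/\sqrt{2n}$ converges in distribution to $|Z|$, with $Z$ standard normal, as first $T$ and then $n$ increase. The leading roots have asymptotically equal moduli and equally spaced arguments, and the largest is real with limiting probability one half. The number of explosive roots, divided by $\sqrt n$, converges to an explicit function of the same $Z$. None of the limits involves nuisance parameters.

*JEL classification:* C13, C32, C55

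*Keywords:* cointegration, VECM, explosive roots, Dickey–Fuller matrix, non-Hermitian random matrices

## 1 Introduction

Shrinkage methods for the vector error correction model (VECM) start from the least squares estimate $\widetilde\Pi$ of the long-run matrix. Liao and Phillips (2015) build their penalty weights from its eigenvalues. Chen and Schienle (2019), who consider a large but fixed dimension, use a pivoted QR decomposition instead, partly because they expect the eigenvalues to turn complex in higher dimensions. Their remark raises a question. Where in the complex plane are these eigenvalues when there are many common trends? With one trend, the estimated unit root exceeds one with limiting probability $\mathbb P(\chi_1^2>1)\approx0.32$. With more trends the downward bias grows roughly in proportion to the dimension (Abadir et al., 1999; Lawford and Stamatogiannis, 2009), so one might expect explosive estimates to disappear.

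In this paper we show that they become certain. With $n$ common trends, the leading fitted roots are approximately consecutive solutions of
$$
\lambda^T=\frac{\sqrt{2n}}{\log n}\,Z,\qquad Z\sim N(0,1).
$$
This gives the limit law of the spectral radius and proves that complex eigenvalues occur with probability tending to one. We also count the explosive roots. Their number is of exact order $\sqrt n$, with a random constant that is determined by $Z$. The results hold for any cointegration rank, lag order and innovation covariance.

The limit matrix that we analyze goes back to Phillips and Durlauf (1986). Stock and Watson (1988) based tests on its eigenvalues and simulated them in low dimensions. The large-dimensional theory of Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) concerns squared canonical correlations, which solve a symmetric eigenvalue problem. Estimated roots have been studied at multiple roots by Nielsen and Nielsen (2008) and for growing lag order by Onatski and Uhlig (2012). Yao and Yuan (2020) and Bose and Hachem (2021) treat the bulk of the complex spectrum of stationary autocovariance matrices. Bulk laws cannot detect the roots studied here, which form a vanishing fraction of the spectrum. Dela Cruz and Oberhauser (2026) study the singular values of Lévy's area matrix, one ingredient of our problem. We know of no earlier limit theorem for the largest fitted root, or for the number of explosive roots, as the number of trends grows. Our reduction to a scalar equation follows the usual treatment of outliers under low-rank perturbations (Tao, 2013). The perturbation turns out to be critical, as in Dubach and Erdős (2023) and Fyodorov et al. (2023), but here it depends on the matrix that it perturbs. For the fluctuations we use the Malliavin–Stein method of Nourdin and Peccati (2009) and a tail argument in the manner of Chatterjee (2007).

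Section 2 sets up the model, Section 3 locates the leading roots, and Section 4 counts the explosive ones. The Appendix holds the proofs. A prime denotes transposition without conjugation and a dot denotes a derivative. We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. Positive constants $c,C$ may change between occurrences.

## 2 Model and Estimation

### 2.1 Special case

Let the $m$-dimensional series $Y_t$ satisfy $Y_0=0$ and
$$
\Delta Y_t=\Pi Y_{t-1}+u_t,\qquad t=1,\dots,T.
$$
Here $\Pi=\alpha\beta'$ has rank $r$, and the eigenvalues of $I_r+\beta'\alpha$ lie inside the unit circle. There are $n=m-r$ common trends.

**Assumption 2.1.** *The $u_t$ are i.i.d. with mean zero, positive definite covariance $\Sigma_u$ and finite fourth moments.*

The least squares estimate is $\widetilde\Pi=(\sum_t\Delta Y_tY_{t-1}')(\sum_tY_{t-1}Y_{t-1}')^{-1}$. Its $n$ eigenvalues closest to zero, multiplied by $T$, converge in distribution to those of the Dickey–Fuller matrix
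$$
D_n=AV^{-1},\qquad A=\int_0^1dW_t\,W_t',\qquad V=\int_0^1W_tW_t'\,dt,
$$
where $W$ is a standard Brownian motion in $\mathbb R^n$. Explosive roots correspond to eigenvalues of $D_n$ with positive real part.

Put $w=W_1$ and let $K=(A-A')/2$ be the Lévy area matrix. For $\operatorname{Re}\mu\ge0$ define
$$
H(\mu)=\tfrac12I-K+\mu V,\qquad R(\mu)=H(\mu)^{-1},\qquad g(\mu)=\tfrac12w'R(\mu)w .
$$
The Hermitian part of $H$ is at least $\frac12I$, so $R$ exists and $\|R\|\le2$. Itô's formula gives $A+A'=ww'-I$. Hence $\mu V-A=H-\frac12ww'$ and
$$
\det(\mu V-A)=\det H(\mu)\,\{1-g(\mu)\}. \tag{1}
$$
The eigenvalues of $D_n$ in the closed right half-plane are therefore the zeros of $1-g$, with multiplicities. A central role is played by
$$
Z_n=\sqrt{n/2}\,\{g(0)-1\}=\sqrt{n/2}\,\{w'(I-4K^2)^{-1}w-1\}.
$$

### 2.2 General case

Now let $Y_t=0$ for $t\le0$ and
$$
\Delta Y_t=\alpha\beta'Y_{t-1}+B_1\Delta Y_{t-1}+\dots+B_P\Delta Y_{t-P}+u_t .
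$$
We impose the usual $I(1)$ conditions.

**Assumption 2.2.** *The polynomial $\det\{(1-z)(I-\sum_jB_jz^j)-\alpha\beta'z\}$ has $n=m-r$ zeros at $z=1$ and all other zeros outside the unit circle. The matrix $\Xi=\alpha_\perp'(I-\sum_jB_j)\beta_\perp$ is nonsingular.*

Let $\widetilde\Pi,\widetilde B_1,\dots,\widetilde B_P$ be the unrestricted least squares estimates. The *fitted roots* are the eigenvalues of the estimated companion matrix. The nonzero ones solve
$$
\det\Big\{(\lambda-1)\Big(I-\sum_j\widetilde B_j\lambda^{-j}\Big)-\widetilde\Pi\Big\}=0. \tag{2}
$$
For $P=0$ they are the eigenvalues of $I+\widetilde\Pi$. The following reduction is essentially classical.

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold and $T\to\infty$. Then $n$ fitted roots $\lambda$ converge in probability to one, and the others converge to points of the open unit disc. The $n$ numbers $T(\lambda-1)$ converge jointly in distribution to the eigenvalues of $D_n$. Almost surely, none of these eigenvalues lies on the imaginary axis.*

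## 3 Technical Results

### 3.1 Leading eigenvalues for special VECM

List the eigenvalues of $D_n$ with nonnegative imaginary part as $\mu_0,\mu_1,\dots$, in order of decreasing real part. Put
$$
\ell=\log\frac{\sqrt{2n}}{\log n}.
$$

**Theorem 3.1.** *As $n\to\infty$, $Z_n\to_dN(0,1)$, and the following hold for every fixed $k\ge0$.*

1. $\mu_k=\ell+\log|Z_n|+i\pi\big(2k+\mathbf 1\{Z_n<0\}\big)+o_p(1)$.
2. *With probability tending to one, $\mu_0,\dots,\mu_k$ are simple and have distinct real parts, and $\mu_0$ is real if and only if $Z_n>0$.*

Thus the rightmost eigenvalues form an arithmetic progression on a vertical line, and one Gaussian variable determines all of them.

The mechanism can be summarized informally as follows. With $\nu=\mu-\mu^2/n$, the equation $g(\mu)=1$ behaves like
$$
\nu e^{\nu}\Big(1-\int_0^1e^{-\nu s}\,db_s\Big)=\sqrt{n/2}\;Z ,
$$
where $b$ is a scalar Brownian motion independent of $Z$. The right side comes from a boundary layer of width $1/n$ at the start of the sample. The stochastic integral is too small to affect the leading roots, but it affects the count in Section 4. Lemma A.4 is the precise statement.

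### 3.2 Spectral radius for general VECM

For each $n$, take any model with $n$ common trends that satisfies Assumptions 2.1 and 2.2. Let $\hat\rho$ be the largest modulus of a fitted root. Statements about probabilities below refer to both the upper and the lower limit in $T$.

**Theorem 3.2.** *Let first $T\to\infty$ and then $n\to\infty$.*

1. *$\dfrac{\log n}{\sqrt{2n}}\,\hat\rho^{\,T}\to_d|Z|$ with $Z\sim N(0,1)$. In particular, $\mathbb P(\hat\rho>1)\to1$.*
2. *The probability that the fitted root of largest modulus is real tends to $1/2$.*
3. *The probability that all fitted roots are real tends to zero.*

For $P=0$, the third part confirms what Chen and Schienle (2019) expected of $\widetilde\Pi$. The first part shows that the unpenalized fit typically violates the root condition imposed on the true model. This is a further argument for shrinking to the correct rank. A consistent estimate of rank $r$ has $n$ exact unit roots, and its other roots are stable with probability tending to one.

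## 4 Extensions

### 4.1 The number of explosive roots

Let $\mathcal E_n$ be the number of eigenvalues of $D_n$ with positive real part. By Lemma 2.1, the number of fitted roots outside the unit circle converges in distribution to $\mathcal E_n$ as $T\to\infty$.

Let $\zeta$ be standard complex normal, with $\mathbb E|\zeta|^2=1$. Define
$$
J(x,b)=\mathbb E\log\max\bigg\{be^{-x},\ \Big|1+\sqrt{\tfrac{1-e^{-2x}}{2x}}\;\zeta\Big|\bigg\},
\qquad
\Phi(z)=-\frac1\pi\int_0^\infty(\partial_xJ)\Big(y^2,\frac{|z|}{\sqrt2\,y}\Big)\,dy .
$$

**Theorem 4.1.** *As $n\to\infty$,*
$$
\big(Z_n,\ \mathcal E_n/\sqrt n\big)\to_d\big(Z,\ \Phi(Z)\big),\qquad Z\sim N(0,1).
$$
*The variable $\Phi(Z)$ is almost surely positive and finite, and it is not constant.*

So the normalized count stays random in the limit. Its randomness comes entirely from the variable that fixes the spectral radius.

### 4.2 Scope of the results

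The limits are sequential, in line with a large but fixed dimension. We make no claim for $n$ proportional to $T$. As in Chen and Schienle (2019), the regression has no deterministic terms. An intercept would change the boundary condition at the start of the sample, and the theorems do not cover that case. The error bounds in Theorem 3.1 decay only logarithmically, so its limit should not be used as a source of critical values for small $n$.

## A Proofs

### Proof of Lemma 2.1

Take $(\beta,\beta_\perp)$ orthogonal and put $\Sigma=\alpha_\perp'\Sigma_u\alpha_\perp$. By standard least squares theory (Lütkepohl, 2007, Chapter 7), the estimates are consistent, $T\widetilde\Pi\beta_\perp=O_p(1)$, and
$$
T\alpha_\perp'\widetilde\Pi\beta_\perp\to_d\Sigma^{1/2}D_n\Sigma^{-1/2}\Xi .
$$
Consistency gives the first claim. Set $\lambda=1+\mu/T$ in (2), and multiply the matrix by $(\alpha,\alpha_\perp)'$ on the left and by $(\beta,T\beta_\perp)$ on the right. The first block column tends to $(-\alpha'\alpha,0)'$ and the second is $O_p(1)$. The lower right block tends to $\Sigma^{1/2}(\mu I-D_n)\Sigma^{-1/2}\Xi$. The determinant therefore converges in distribution, locally uniformly in $\mu$, to a nonzero multiple of $\det(\mu I-D_n)$. Hurwitz's theorem gives the second claim.

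An eigenvalue on the imaginary axis makes $(\det V)^{n^2}\det(D_n\otimes I+I\otimes D_n)$ vanish. This variable is a polynomial in $A$ and $V$, so it lies in a finite sum of Wiener chaoses. It is therefore constant or has a density (Shigekawa, 1980). Under the equivalent Ornstein–Uhlenbeck law with drift $-aW_t$, we have $D_n/a\to_p-I$ as $a\to\infty$. Hence the variable is not almost surely zero. □

### Notation and tools

From here on only $W$ is involved, and we reuse letters from the discrete model.

For random $X$ and deterministic $a>0$, write $X=\mathcal O(a)$ if, for every $k$, we have $\mathbb E\|X\|^k\le C_ka^k$ for all large $n$, uniformly in the parameters considered. Such bounds can be multiplied and integrated. By Cauchy's formula, a bound for an analytic function on a neighbourhood of a unit square passes to the suprema of the function and of its derivative over the square.

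On complex $L^2[0,1]$ put $\langle f,k\rangle=\int fk$ and $Uf=\int f\,dW$. Let $1_t$ be the indicator of $[0,t]$, so that $W_t=U1_t$. Put $\mathcal Wf=\int W_tf(t)\,dt$, so that $V=\mathcal W\mathcal W'$. Let $B$ be the operator with kernel
$$
B(s,t)=\mu(1-s\vee t)-\tfrac12\operatorname{sgn}(s-t).
$$
Its Hermitian part is nonnegative. We have $H=\frac12I+UBU'$, where $UBU'$ is the double Wiener integral of $B$ plus the mean $\mu I/2$. We also use the Karhunen–Loève expansion
$$
V=\sum_{j\ge1}\pi^{-2}(j-\tfrac12)^{-2}\,\zeta_j\zeta_j',\qquad \zeta_j\ \text{i.i.d. }N(0,I_n). \tag{3}
$$

We need three standard facts.

**(T1)** For a deterministic Hilbert–Schmidt operator $\Delta$, we have $U\Delta=\mathcal O(\sqrt n\|\Delta\|+\|\Delta\|_F)$. Its $n\times n$ double Wiener integral is $\mathcal O(n\|\Delta\|+\sqrt n\|\Delta\|_F)$. Both bounds follow from the Hanson–Wright inequality and a net of the unit sphere (Vershynin, 2018).

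**(T2)** Suppose the longer side of a standard Gaussian matrix is at least $n$ and at least twice the shorter side. Then its pseudo-inverse is $\mathcal O(n^{-1/2})$ (Halko et al., 2011, Proposition 10.4).

**(T3)** Let $\partial_E$ be the derivative along the shift $U\mapsto U+E$, where $E:L^2\to\mathbb C^n$, and let $\nabla$ be the corresponding Malliavin gradient. For a smooth random vector $x$ and deterministic $k\in L^2$, the divergence is
$$
\delta(xk')=x'Uk-\sum_i(\partial_{e_ik'}x)_i ,
$$
and $\mathbb E[F\delta(xk')]=\mathbb E[\partial_{xk'}F]$. If $\|x\|+\|\nabla x\|_F=\mathcal O(a)$, then $\delta(xk')=\mathcal O(a\|k\|)$. If $\nabla F=\mathcal O(a)$, then $F-\mathbb EF=\mathcal O(a)$. These are the Meyer and Poincaré inequalities (Nualart, 2006, Sections 1.3 and 1.5).

The entries of $R$ are smooth in this sense, because those of $H$ lie in a finite chaos and $|\det H|\ge2^{-n}$.

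### Resolvent estimates

Fix $C_0$, and let $\operatorname{Re}\mu\ge0$ and $|\mu|\le C_0n$. Define
$$
X=RUB,\qquad Y=BU'R,\qquad S=B-BU'RUB,\qquad \tau=\mathbb E\operatorname{tr}R,\qquad \epsilon=1/\tau .
$$

**Lemma A.1.** *We have $X,Y=\mathcal O(n^{-1/2})$, $S=\mathcal O(n^{-1})$, $\operatorname{tr}R-\tau=\mathcal O(1)$ and $cn\le\operatorname{Re}\tau\le|\tau|\le2n$. Moreover, the spectral radius of $D_n$ is $\mathcal O(n)$.*

*Proof.* Split $[0,1]$ into $\lfloor n/4\rfloor$ equal cells. Let $P$ be the orthogonal projection onto the functions that are affine on each cell. Its rank is at most $n/2$. Put $\Delta=(1-P)B$.

The function $B(\cdot,t)$ is affine on every cell that does not contain $t$. On the remaining cell it is within $C$ of a constant. Thus $\Delta$ is block diagonal, and each block has Frobenius norm at most $C/n$. So $\|\Delta\|\le C/n$ and $\|\Delta\|_F\le Cn^{-1/2}$. The matrix $M=UBU'-UPBU'$ is the double Wiener integral of $\Delta$ plus the bounded mean $\mu\int_0^1\|(1-P)1_t\|^2dt\,I$. By (T1),
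$$
U\Delta,\ \Delta U'=\mathcal O(n^{-1/2}),\qquad M=\mathcal O(1).
$$
From $HR=I$ and $HX=UB$ we obtain
$$
\begin{aligned}
(1-P)Y&=\Delta U'R, & UPY&=I-\tfrac12R-MR,\\
(1-P)S&=\Delta-\Delta U'X, & UPS&=\tfrac12X+MX-U\Delta .
\end{aligned}
$$
By (T2), the restriction of $U$ to the range of $P$ has a left inverse that is $\mathcal O(n^{-1/2})$. The first line therefore bounds $Y$. The same argument with $B'$ in place of $B$ bounds $X'$. The second line then bounds $S$.

Next, $\partial_E\operatorname{tr}R=-\operatorname{tr}(REY)-\operatorname{tr}(XE'R)$. Both $YR$ and $RX$ have rank at most $n$, so their Frobenius norms are $\mathcal O(1)$. Hence (T3) gives $\operatorname{tr}R-\tau=\mathcal O(1)$.

The matrix $H$ agrees with $\frac12I+M$ on a subspace of dimension at least $n/2$. Therefore
$$
\operatorname{Re}\operatorname{tr}R\ge\tfrac12\|R\|_F^2\ge\tfrac n4\big(\tfrac12+\|M\|\big)^{-2}.
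$$
Taking expectations gives $\operatorname{Re}\tau\ge cn$. The upper bound follows from $\|R\|\le2$.

Finally, (3) and (T2) give $V^{-1}=\mathcal O(n)$. Applying the splitting above to the kernel $\mathbf 1\{t<s\}$ gives $A=UP\mathcal W'+\mathcal O(1)$, where the mean of the remainder is $-I/2$. Since $UP=\mathcal O(\sqrt n)$ and $\|\mathcal W'V^{-1/2}\|=1$, we get $V^{-1/2}AV^{-1/2}=\mathcal O(n)$. This matrix is similar to $D_n$. □

In particular, $c/n\le\operatorname{Re}\epsilon\le|\epsilon|\le C/n$ and $\|(\epsilon+B)^{-1}\|\le Cn$.

**Lemma A.2.** *For deterministic $f,k\in L^2$ put $a=(\epsilon+B)f$, $x=RUa$ and $p=a-BU'x$. Then $x=\mathcal O(n^{-1/2}\|f\|)$ and $\delta(xk')=\mathcal O(n^{-1/2}\|f\|\|k\|)$. Furthermore,*
$$
x'U(\epsilon+B')k=\langle k,a\rangle+\epsilon\,\delta(xk')+\mathcal O(n^{-2}\|f\|\|k\|), \tag{4}
$$
$$
\langle k,p\rangle=\epsilon\langle k,f\rangle+\mathcal O(n^{-3/2}\|f\|\|k\|). \tag{5}
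$$
*The same statements hold with $(B',R')$ in place of $(B,R)$.*

*Proof.* Assume $\|f\|=\|k\|=1$. By Lemma A.1,
$$
x=\epsilon RUf+Xf=\mathcal O(n^{-1/2}),\qquad p=\epsilon f-\epsilon YUf+Sf=\mathcal O(n^{-1}).
$$
Since $\partial_EH=EBU'+UBE'$, we have
$$
\partial_Ex=REp-XE'x. \tag{6}
$$
So $\nabla x$ has operator norm $\mathcal O(n^{-1})$ and rank at most $n$, and (T3) bounds $\delta(xk')$.

Equation (6) also gives $\delta(xk')=x'Uk-\operatorname{tr}R\,\langle k,p\rangle+x'Xk$. Replacing $\operatorname{tr}R$ by $\tau$ yields
$$
\epsilon x'Uk-\langle k,p\rangle=\epsilon\,\delta(xk')+\mathcal O(n^{-2}). \tag{7}
$$
This is (4), because $x'UB'k=\langle k,a-p\rangle$.

For (5), put $j=(\epsilon+B')^{-1}k$ and $k_1=B'j=k-\epsilon j$, so that $\|k_1\|\le C$. Then $\langle j,p\rangle=\langle k,f\rangle-x'Uk_1$, and hence
$$
\langle k,p-\epsilon f\rangle=\langle k_1,p\rangle-\epsilon x'Uk_1 .
$$
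Now apply (7) to $k_1$. The argument is unchanged under transposition. □

Using principal square roots, define
$$
\kappa=\sqrt\tau\sqrt{\tau+4\mu},\qquad \sigma=\frac{\kappa+\tau}2,\qquad \nu=\frac{\kappa-\tau}2=\frac{\tau\mu}{\sigma},\qquad \theta=\frac{\tau}{\kappa(1+e^{-\kappa})}.
$$
Both $\kappa$ and $\sigma$ have real part at least $cn$ and modulus at most $Cn$. Thus $|\nu|\asymp|\mu|$ and $|\theta|\asymp1$. Like $\tau$, these functions are analytic for $\operatorname{Re}\mu>0$ and commute with conjugation of $\mu$. Put
$$
\mathcal G(s,t)=W_s'RW_t,\qquad \mathbb H_n=\{\mu:\operatorname{Re}\mu\ge0,\ |\mu|\le2n^{0.51}\}.
$$

**Lemma A.3.**

1. *With probability tending to one, $D_n$ has no eigenvalue with $\operatorname{Re}\mu\ge0$ and $|\mu|\ge n^{0.51}$.*
2. *Uniformly on $\mathbb H_n$, $|\tau-n|\le C\sqrt{n(1+|\mu|)}$ and $\nu=\mu-\mu^2/n+o(1)$.*
3. *Uniformly on $\mathbb H_n$, $g=1+\mathcal O(n^{-0.49})$, $\mathcal G(s,t)=\mathcal O(1)$ and $\|\mathcal G(\cdot,1)\|=\mathcal O(n^{-1/2})$.*

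*Proof.* Let $\Gamma(s,t)=\langle1_s,(\epsilon+B)^{-1}1_t\rangle$. The function $F=\Gamma(\cdot,t)$ solves
$$
\epsilon\dot F(s)-F(s)+\tfrac12F(1)+\mu\int_s^1F=1_t(s).
$$
For $t<1$, this says that $F$ is the Green function of $-\epsilon\ddot F+\dot F+\mu F$ under the conditions $F(0)=0$ and $\epsilon\dot F(1)=F(1)/2$. Hence
$$
\Gamma(s,t)=\frac{2\tau}{\kappa}\,e^{\tau(s-t)/2}\,\frac{\sinh\{\kappa(s\wedge t)/2\}\cosh\{\kappa(1-s\vee t)/2\}}{\cosh(\kappa/2)}, \tag{8}
$$
and the formula extends to $t=1$ by continuity. In particular $|\Gamma(t,t)|\le C$.

Since the Hermitian part of $B$ is nonnegative,
$$
\operatorname{Re}\epsilon\,\|(\epsilon+B)^{-1}1_t\|^2\le\operatorname{Re}\Gamma(t,t).
$$
So $\|(\epsilon+B)^{-1}1_t\|\le C\sqrt n$, and the same holds for $B'$. From (4) and (8) we get
$$
\mathcal G(s,t)=\Gamma(s,t)+\mathcal O(n^{-1/2}),\qquad 1-\tfrac12\Gamma(1,1)=\frac{2\theta}{\tau}\big(\nu+\sigma e^{-\kappa}\big). \tag{9}
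$$

*Part 1.* We have $g=\mathcal G(1,1)/2$. For $n^{0.51}\le|\mu|\le C_0n$, the second expression in (9) has modulus at least $cn^{-0.49}$. By a union bound, with probability tending to one, $|1-g|\ge cn^{-0.49}/2$ on an $n^{-5}$-net of this region. Also $\sup|\dot g|\le2\|V\|\|w\|^2=\mathcal O(n^2)$, so with probability tending to one the region contains no zero. Since $C_0$ is arbitrary, the last claim of Lemma A.1 finishes the argument.

*Part 2.* Let $K_t$ be the area matrix at time $t$, so that $dK_t=\frac12(dW_tW_t'-W_t\,dW_t')$. By Brownian scaling, $\mathbb E\log\det(tI/2-K_t)=n\log t+\text{const}$. Differentiating at $t=1$ with Itô's formula gives, for $\mu=0$,
$$
n=\mathbb E\Big[\tfrac12(1+g)\operatorname{tr}R-\tfrac18\big(\|Rw\|^2+\|R'w\|^2\big)\Big].
$$
At $\mu=0$ we have $\|Rw\|^2=\|R'w\|^2=4g$, and (9) gives $g=1+\mathcal O(n^{-1/2})$. Thus $\tau(0)=n+O(\sqrt n)$.

For general $\mu$, split (3) after $l$ terms. Adding $\mu$ times the first part to $H(0)$ is a perturbation of rank at most $l$, which changes $\operatorname{tr}R$ by at most $4l$. The second part has expected trace at most $Cn/l$, so it changes $\tau$ by at most $C|\mu|n/l$. The choice $l\asymp\sqrt{n(1+|\mu|)}$ proves the bound on $\tau$. The expansion of $\nu$ follows from $\nu+\nu^2/\tau=\mu$.

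*Part 3.* Part 2 gives $\operatorname{Re}\nu\ge-o(1)$. By (8), $|\Gamma(s,t)|\le C$ and $|\Gamma(s,1)|\le Ce^{-cn(1-s)}$. The claims now follow from (9). □

### Gaussian approximation

For $\mu\in\mathbb H_n$ define
$$
N(\mu)=\frac{\tau}{2\theta}\big\{g-\tfrac12\Gamma(1,1)\big\},\qquad
\psi_\mu(t)=\nu e^{-\nu(1-t)}+\sigma e^{-\nu-\sigma t},
$$
$$
\Lambda(\mu)=|\mu|(2+\operatorname{Re}\nu)^{-1/2}+\sqrt n\,e^{-\operatorname{Re}\nu}.
$$
Then $\|\psi_\mu\|\le C\Lambda(\mu)$. The next lemma says that $N(\mu)$ behaves like the integral of $\psi_\mu$ against a scalar white noise.

**Lemma A.4.** *For a fixed number of deterministic points $z_j\in\mathbb H_n$ and coefficients $c_j\in\mathbb C$, which may depend on $n$, put*
$$
F=\operatorname{Re}\sum_jc_jN(z_j),\qquad v=\Big\|\operatorname{Re}\sum_jc_j\psi_{z_j}\Big\|,\qquad \Lambda=\sum_j|c_j|\Lambda(z_j).
$$

1. $F=\mathcal O(v+n^{-1/10}\Lambda)$.
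2. *If $\Lambda\le C$ and $v\to v_0$, then $F$ is asymptotically normal with mean zero and variance $v_0^2$.*
3. *If $v\le v_*$, $\Lambda\le Cv_*$ and $0\le t\le C\sqrt{\log n}$, then $\mathbb P(F\ge tv_*)\le2e^{-t^2/2}$ for large $n$.*

*Proof.* Let $f=(\epsilon+B)^{-1}1_1$ and $h=(\epsilon+B')^{-1}1_1$. Differentiating $\Gamma(\cdot,1)$ and $\Gamma(1,\cdot)$ gives
$$
f(t)=2\theta\{\sigma e^{-\sigma(1-t)}+\nu e^{-\sigma-\nu t}\},\qquad h=2\theta\psi_\mu .
$$
Put $x=Rw$, $\tilde x=R'w$, $p=1_1-BU'x$ and $\tilde p=1_1-B'U'\tilde x$. By Lemma A.2, $x=\mathcal O(1)$ and $\tilde x=\mathcal O(n^{-1/2}\Lambda(\mu))$. Equation (4) with $k=h$ gives
$$
N(\mu)=\delta(\tfrac12x\psi_\mu')+\mathcal O\big(n^{-1/2}\Lambda(\mu)\big). \tag{10}
$$

By (6), $2\partial_Eg=x'E\tilde p+\tilde x'Ep$. Let subscripts $1,2$ refer to any two points $z_1,z_2\in\mathbb H_n$. Then
$$
\partial_{x_1\psi_1'/2}N_2=\frac{\tau_2}{8\theta_2}\big\{x_2'x_1\langle\psi_1,\tilde p_2\rangle+\tilde x_2'x_1\langle\psi_1,p_2\rangle\big\}. \tag{11}
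$$
We estimate the factors in turn. Since $H_1'+H_2=I+(z_1+z_2)V$, Lemma A.3(3) gives
$$
x_1'x_2=2g_1+2g_2-(z_1+z_2)\langle\mathcal G_1(\cdot,1),\mathcal G_2(\cdot,1)\rangle=4+\mathcal O(n^{-0.49}).
$$
By (5) and its transposed version,
$$
\tau_2\langle\psi_1,\tilde p_2\rangle=2\theta_2\langle\psi_1,\psi_2\rangle+\mathcal O(n^{-1/2}\Lambda_1\Lambda_2),\qquad
\tau_2\langle\psi_1,p_2\rangle=\langle\psi_1,f_2\rangle+\mathcal O(\Lambda_1).
$$
The function $f_2$ is bounded in $L^1$ and exponentially small on $[0,\frac12]$. On $[\frac12,1]$ we have $|\psi_1|\le C(|z_1|+\Lambda_1)\le Cn^{0.255}\Lambda_1$. So the second term of (11) is $\mathcal O(n^{-0.245}\Lambda_1\Lambda_2)$, and
$$
\partial_{x_1\psi_1'/2}N_2=\langle\psi_1,\psi_2\rangle+\mathcal O(n^{-1/5}\Lambda_1\Lambda_2). \tag{12}
$$

Apply (10) and (12) at the points $z_j$ and their conjugates. For Lipschitz or polynomial $\phi$, the duality in (T3) yields
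$$
\mathbb E[F\phi(F)]=\mathbb E[(v^2+r_2)\dot\phi(F)]+\mathbb E[r_1\phi(F)], \tag{13}
$$
where $r_1=\mathcal O(n^{-1/2}\Lambda)$ and $r_2=\mathcal O(n^{-1/5}\Lambda^2)$ do not depend on $\phi$.

Taking $\phi(F)=F^{2k-1}$ and using Hölder's inequality proves part 1. Taking $\phi(F)=e^{i\lambda F}$ shows that the characteristic function $\varphi$ of $F$ satisfies $\dot\varphi=-\lambda v_0^2\varphi+o(1)$, locally uniformly in $\lambda$. This proves part 2.

For part 3, normalize $v_*=1$. For $0\le\lambda\le t$ take $\phi(F)=e^{\lambda(F\wedge t)}$, and let $m(\lambda)$ be its mean. Then $0\le\dot\phi\le\lambda\phi$ and $\phi\le n^C$. The event $|r_1|+|r_2|>n^{-1/6}$ has probability smaller than any power of $1/n$. Hence (13) gives
$$
\dot m\le\mathbb E[F\phi(F)]\le\lambda m+(1+t)(n^{-1/6}m+n^{-1}).
$$
Gronwall's inequality yields $m(t)\le2e^{t^2/2}$. Finally, $\mathbb P(F\ge t)\le e^{-t^2}m(t)$. □

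Since $\|\psi_0\|^2\sim n/2$, part 2 shows that $\sqrt{2/n}\,N(0)$ is asymptotically standard normal. By (9) and Lemma A.3(2),
$$
\sqrt{2/n}\,N(0)=Z_n+o_p(1). \tag{14}
$$

For $\mu\in\mathbb H_n$ with $|\mu|\ge1$, define $G$ and $\xi$ by
$$
G(\mu)=\frac{\tau(1-g)}{2\theta\nu}=1-\xi(\mu)-N(0)\frac{e^{-\nu}}{\nu}. \tag{15}
$$
By (1), the zeros of $G$ are the eigenvalues of $D_n$ in this set. By (9), up to exponentially small deterministic terms,
$$
G=1-N(\mu)/\nu,\qquad \xi=\{N(\mu)-e^{-\nu}N(0)\}/\nu .
$$
Lemma A.4(1) therefore gives
$$
G-1=\mathcal O\Big((2+\operatorname{Re}\nu)^{-1/2}+\frac{\sqrt n\,e^{-\operatorname{Re}\nu}}{|\mu|}\Big). \tag{16}
$$
We have $|\sigma-\tau(0)|\le C\sqrt{n|\mu|}$, and the $\sigma$-derivative of $\sigma e^{-\sigma t}$ has $L^2$ norm at most $Cn^{-1/2}$. So the kernel associated with $\xi$ satisfies
$$
\big\|(\psi_\mu-e^{-\nu}\psi_0)/\nu-e^{-\nu(1-\cdot)}\big\|\le C|\mu|^{-1/2}. \tag{17}
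$$

### Proof of Theorem 3.1

Asymptotic normality of $Z_n$ follows from (14). Note that $\ell\sim\frac12\log n$ and $\sqrt{n/2}\,e^{-\ell}=\frac12\log n$.

*Step 1: high frequencies.* Consider the region
$$
\operatorname{Re}\mu\ge\ell-\log\log n,\qquad \log^3n\le|\mu|\le n^{0.51}.
$$
There $\sqrt n\,e^{-\operatorname{Re}\nu}/|\mu|\le C/\log n$. For $F=\operatorname{Re}\{N(\mu)/\nu\}$ we thus have $\Lambda\le C(\log n)^{-1/2}$ and, for large $n$,
$$
v\le\Big(\frac1{4\operatorname{Re}\nu}+\frac1{4|\nu|}\Big)^{1/2}+\frac C{\log n}\le(1.99\log n)^{-1/2}.
$$
Lemma A.4(3) gives $\mathbb P(F\ge0.9)\le2n^{-0.8}$.

Take an $n^{-0.01}$-net of the region with $O(n^{1.04})$ points, of which $O(n^{0.54})$ have $\operatorname{Re}\mu\le n^{0.01}$. At the other points, (16) makes $\mathbb P(F\ge0.9)$ smaller than any power of $1/n$. So $F<0.9$ on the whole net with probability tending to one. By (16) and Cauchy's formula, $\sup|\dot G|\le n^{0.005}$ near the region with probability tending to one. On these two events $\operatorname{Re}G>0$ throughout the region, so it contains no eigenvalue.

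*Step 2: low frequencies.* Let $\mathcal S=\{\operatorname{Re}\mu\ge0.9\ell,\ |\mu|\le\log^3n\}$. Apply Lemma A.4(1) to the real and imaginary parts of $\xi$ at points within distance one of $\mathcal S$. There $\Lambda\le Cn^{0.05}$, and $v\le C\ell^{-1/2}$ by (17). Hence $\xi=\mathcal O(\ell^{-1/2})$. The sub-mean value inequality gives
$$
\mathbb E\sup_{\mathcal S}|\xi|^{14}\le C\ell^{-7}\log^6n\to0 .
$$
By (15), with probability tending to one, the eigenvalues in $\mathcal S$ are therefore the solutions of $e^{L(\mu)}=N(0)$, where
$$
L(\mu)=\nu+\log\nu+\log(1-\xi)=\mu+\log\mu+o_p(1)
$$
uniformly on $\mathcal S$. The function $L$ is analytic and is real on the real axis. By (14),
$$
\lambda_0:=\log|N(0)|=\ell+\log\ell+\log|Z_n|+o_p(1),
$$
and $N(0)$ has the sign of $Z_n$ with probability tending to one. So the eigenvalues in $\mathcal S$ are the solutions of
$$
L(\mu)=\lambda_0+it,\qquad t\in\pi\mathbf 1\{Z_n<0\}+2\pi\mathbb Z. \tag{18}
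$$

*Step 3: ordering.* The following statements hold with probability tending to one. On the disc $|\mu-\ell|\le\ell/20$, Cauchy's estimates give
$$
\dot L=1+O_p(1/\ell),\qquad \ddot L=-\mu^{-2}+o_p(\ell^{-2}).
$$
Thus $L$ is injective on the disc. By Rouché's theorem, its inverse $\mathcal I$ is defined within distance $\ell/30$ of $\lambda_0$. Moreover,
$$
\operatorname{Re}\ddot{\mathcal I}=-\operatorname{Re}(\ddot L/\dot L^3)>0 .
$$
Hence $t\mapsto\operatorname{Re}\mathcal I(\lambda_0+it)$ is even and strictly concave, so it decreases strictly in $|t|$. The imaginary part of $\mathcal I(\lambda_0+it)$ has the sign of $t$. For bounded $t$,
$$
\mathcal I(\lambda_0+it)=\ell+\log|Z_n|+it+o_p(1).
$$

Every solution of (18) in $\mathcal S$ satisfies $\operatorname{Re}\mu=\lambda_0-\log|\mu|+o_p(1)$ and $\operatorname{Im}\mu=t+O_p(1)$, uniformly. In particular $\operatorname{Re}\mu=\ell+O_p(\log\ell)$. If $|t|\le\ell/30$, the solution lies in the disc, so it equals $\mathcal I(\lambda_0+it)$ and is simple. If $|t|>\ell/30$, then $|\mu|\ge(1+c)\ell$, so $\operatorname{Re}\mu\le\ell+\log|Z_n|-c$.

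By Step 1 and Lemma A.3(1), all eigenvalues outside $\mathcal S$ have real part below $\ell-\log\log n$. Since $\log|Z_n|=O_p(1)$, the leading eigenvalues are the $\mathcal I(\lambda_0+it)$ with the smallest admissible $|t|$. Both claims follow. □

### Proof of Theorem 3.2

By Lemma 2.1, $T\log\hat\rho\to_d\operatorname{Re}\mu_0$ as $T\to\infty$. Part 1 therefore follows from Theorem 3.1.

Consider the following three conditions on a spectrum that is closed under conjugation:

- the largest real part is attained only at one simple real eigenvalue;
- it is attained only at one simple nonreal pair;
- some eigenvalue is not real.

Each defines an open set. By Theorem 3.1, their probabilities for $D_n$ tend to $1/2$, $1/2$ and $1$. Apply Lemma 2.1 and the portmanteau theorem to the numbers $T\log\lambda$. This gives parts 2 and 3. □

### Proof of Theorem 4.1

For $j\in\mathbb Z$ put $\omega=2\pi j$. If $|\omega|\le n^{0.51}+2\pi$, let $\chi_j$ be the number of eigenvalues in the strip
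$$
\mathcal S_j=\{0<\operatorname{Re}\mu\le n^{0.51},\ \omega\le\operatorname{Im}\mu<\omega+2\pi\}.
$$
Otherwise put $\chi_j=0$. By Lemma A.3(1), $\mathcal E_n=\sum_j\chi_j$ with probability tending to one.

*Step 1: continuation across the imaginary axis.* Regard $\mathcal G=\mathcal W'R\mathcal W$ as an operator and put
$$
\Theta(\mu)=1+\|\mathcal G\|+\|\mathcal G(1,\cdot)\|+\sqrt n\,\|\mathcal G(\cdot,1)\| .
$$
By Lemma A.3(3), $\Theta=\mathcal O(1)$ on $\mathbb H_n$. If $|z|\le1/\{2\Theta(\mu)\}$, then $H(\mu+z)=H(\mu)+z\mathcal W\mathcal W'$ is invertible, and
$$
\mathcal W'R(\mu+z)=(1+z\mathcal G)^{-1}\mathcal W'R(\mu),\qquad R(\mu+z)\mathcal W=R(\mu)\mathcal W(1+z\mathcal G)^{-1}.
$$
Hence $\Theta(\mu+z)\le2\Theta(\mu)$, even when $\operatorname{Re}(\mu+z)<0$. Wherever $H$ is invertible,
$$
|\dot g|=\tfrac12|\langle\mathcal G(1,\cdot),\mathcal G(\cdot,1)\rangle|\le\Theta^2/\sqrt n. \tag{19}
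$$

Let $\Theta_*$ be the maximum of $\Theta$ on a closed unit square in $\mathbb H_n$. By the doubling bound, $\Theta\ge\Theta_*/2$ at all points of the square within distance $1/\Theta_*$ of the maximizer. Thus $\Theta_*^{k-2}\le C_k\int\Theta^k$, the integral being over the square. It follows that $\Theta_*=\mathcal O(1)$.

*Step 2: moment bounds.* Put $y=\omega/\sqrt n$ and
$$
\varrho_j=C_1+2\log^+\{\sqrt n/(1+|\omega|)\},
$$
with $C_1$ a large constant. Within distance one of $\mathcal S_j$ in $\mathbb H_n$, Lemma A.3(2) gives $\operatorname{Re}\nu\ge0.9\operatorname{Re}\mu+y^2-o(1)$. So (16) gives
$$
G-1=\mathcal O\big((\operatorname{Re}\mu+y^2)^{-1/2}\big)\qquad\text{for }\operatorname{Re}\mu\ge\varrho_j-1. \tag{20}
$$
Let $\varrho_j\le\varrho\le n^{1/10}$ and sum over unit squares. For every $k$, the following two bounds hold with probability at least $1-C_k\varrho^{-k}$:

- $|G-1|\le\frac12$ on $\mathcal S_j\cap\{\operatorname{Re}\mu\ge\varrho\}$;
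- $\Theta\le\sqrt\varrho$ on $\{0\le\operatorname{Re}\mu\le3\varrho,\ |\operatorname{Im}\mu-\omega|\le2\varrho\}$.

On this event, Step 1 shows that $g$ is analytic on the disc of radius $\varrho+\frac12\varrho^{-1/2}$ around $\mu_*=\varrho+i\omega$, and that $|\dot g|\le4\varrho/\sqrt n$ there. At the centre, $|1-g|\ge c|\mu_*|/n$. All zeros counted by $\chi_j$ lie within distance $\sqrt{\varrho^2+4\pi^2}\le\varrho+\frac14\varrho^{-1/2}$ of $\mu_*$. Jensen's formula yields
$$
\chi_j\le C\varrho^{3/2}\log\big(1+C\varrho^2\sqrt n/|\mu_*|\big)\le C\varrho^3 .
$$
Since also $\chi_j\le n$, we conclude that
$$
\chi_j=\mathcal O(\varrho_j^3). \tag{21}
$$

Now let $|y|\ge1$, so that $\varrho_j=C_1$. By (20), the first of the two bounds above holds for $\varrho=C_1$ with probability at least $1-C_k|y|^{-k}$. In that case $|1-g(C_1+i\omega)|\ge c|y|/\sqrt n$. By (19), a zero in the rest of $\mathcal S_j$ then forces $\Theta^2\ge c|y|$ somewhere in a rectangle of bounded size. Hence $\mathbb P(\chi_j\ge1)\le C_k|y|^{-k}$ for every $k$. Together with (21), this gives
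$$
\mathbb E\chi_j\le Cy^{-2}\qquad\text{for }|y|\ge1. \tag{22}
$$

*Step 3: local limits.* Now fix $y\ne0$, take $j=\lfloor y\sqrt n/(2\pi)\rfloor$, and write $\chi^{(n)}(y)=\chi_j$. At $\mu=i\omega+z$, with $z$ bounded and $\operatorname{Re}z\ge0$, we have $\nu=i\omega+z+y^2+o(1)$.

By (14), (15), (17) and Lemma A.4(2), the finite-dimensional distributions of $G(i\omega+z)$ converge, jointly with $Z_n$, to those of
$$
G_y(z)=1+\frac{iZ}{\sqrt2\,y}\,e^{-z-y^2}-\int_0^1e^{-(z+y^2)s}\,db^y_s .
$$
Here $b^y$ is a standard complex Brownian motion independent of $Z$. The convergence is also joint for two values of $y$ with different moduli, and the two Brownian motions are then independent. Indeed, the kernels in (17) carry the factor $e^{-i\omega s}$ with $s=1-t$. Their pseudo-covariances and cross-covariances therefore vanish by the Riemann–Lebesgue lemma. Their covariances with $Z_n$ vanish because $\psi_0/\sqrt n$ tends to zero in $L^1$.

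We have $G(i\omega+z)=(1+o(1))\,n(1-g)/(2i\omega)$, with a deterministic and locally uniform $o(1)$. So (19) and Step 1 give tightness in the uniform norm on closed rectangles in $\{\operatorname{Re}z\ge0\}$.

Given $Z$, the expected zero measure of the entire function $G_y$ is $(2\pi)^{-1}$ times the Laplacian of $\mathbb E[\log|G_y(z)|\mid Z]$. This expectation is smooth in $(z,Z)$, because $G_y(z)$ is conditionally complex normal with positive variance. Hence almost surely no zero lies on any given line. The expectation has period $2\pi i$. By Jensen's formula, its average over a period is $J(\operatorname{Re}z+y^2,b)$, with $b=|Z|/(\sqrt2|y|)$.

It follows that $J(\cdot,b)$ is convex. It is positive and tends to zero at $+\infty$, and it equals $-x+O(\log|x|)$ as $x\to-\infty$. Thus $-1\le\partial_xJ<0$, and $\partial_xJ\to0$ at $+\infty$. Let $\chi(y)$ be the number of zeros of $G_y$ with $\operatorname{Re}z>0$ and $0\le\operatorname{Im}z<2\pi$. Integrating the Laplacian gives
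$$
\mathbb E[\chi(y)\mid Z]=q(y,Z):=-(\partial_xJ)\Big(y^2,\frac{|Z|}{\sqrt2|y|}\Big)\in(0,1].
$$
Rouché's theorem gives convergence of the zero counts on bounded rectangles. By Step 2, the probability of a zero with real part above $\varrho$ is uniformly small for large $\varrho$. Therefore $\chi^{(n)}(y)\to_d\chi(y)$, jointly with $Z_n$ and jointly for two values of $y$ with different moduli.

*Step 4: summation.* We have
$$
n^{-1/2}\sum_j\chi_j=\frac1{2\pi}\int_{\mathbb R}\chi^{(n)}(y)\,dy .
$$
For nonzero $y_1,y_2$ with different moduli, $\chi(y_1)$ and $\chi(y_2)$ are independent given $Z$. By Step 3 and the uniform integrability in (21),
$$
\mathbb E\prod_{i=1,2}\{\chi^{(n)}(y_i)-q(y_i,Z_n)\}\to0 .
$$
Also by (21), $\chi^{(n)}(y)=\mathcal O(1+|\log|y||^3)$. Dominated convergence now gives, for every fixed $M$,
$$
\int_{-M}^M\{\chi^{(n)}(y)-q(y,Z_n)\}\,dy\to0\quad\text{in }L^2 .
$$
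By (22), the integral of $\chi^{(n)}$ over $|y|>M$ has mean at most $C/M$ for $M\ge2$. Letting $n\to\infty$ and then $M\to\infty$ gives the joint limit with
$$
\frac1{2\pi}\int_{\mathbb R}q(y,Z)\,dy=\Phi(Z).
$$

This limit is positive because $q>0$. It has finite mean by (22) and Fatou's lemma. Finally, $J(x,b)-\log b\to-x$ as $b\to\infty$, so convexity gives $q(y,z)\to1$ as $|z|\to\infty$. By Fatou's lemma, $\Phi(z)\to\infty$ as $|z|\to\infty$. Hence $\Phi(Z)$ is not constant. □
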